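# Critical values of sharp MMD lower bounds with mismeasured data

Claude

*Autonomous unpublished manuscript*

## Abstract

When an $\epsilon$ proportion of one sample carries the label of the other, the Maximum Mean Discrepancy (MMD) is only partially identified, and a test of equality can be based on its sharp lower bound. We ask how large this bound can be when the two distributions are equal. Existing analyses control it at the scale $n^{-1/2}$. For densities bounded above and below on a convex body, we derive its limit law under worst-case mislabeling. The limit is positive for Matérn kernels and zero for analytic kernels. For the Gaussian kernel the critical value is smaller than every power of $n$: it is $n^{-(1+o(1))\log\log n/(4g)}$, where $g$ is the growth rate in the Remez inequality for sets of probability $\epsilon$. Overstating the number of mislabeled points by $n^\beta$, with $\beta>1/2$, makes the critical value exponentially small in a power of $n$, and we find that power for polytopes. This yields a permutation test that is valid under arbitrary mislabeling. With polynomially many samples, it detects alternatives whose MMD is exponentially small.

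## 1 Introduction

The MMD [Gretton et al., 2012] compares two samples through their kernel mean embeddings. Nafshi and Makar [2023] studied it under $\epsilon$-contamination, in which an unknown and possibly non-random part of the first sample is recorded as part of the second. They characterized sharp upper and lower bounds on the MMD and proposed algorithms to estimate them.

A test built on these bounds needs one more ingredient. Suppose that we compare patients with controls, that some patients went undiagnosed, and that the lower bound comes out small but positive. For a strictly positive definite kernel and distinct observations, it is always positive. How small must it be to be consistent with equal distributions?

The natural guess is $n^{-1/2}$, the size of the clean empirical MMD under the null. We show that this guess is right for rough kernels and wrong, by more than any power of $n$, for the Gaussian kernel. A witness function survives the minimization over relabelings only if it is almost constant on the mislabeled points. An analytic function that is almost constant on a set of probability $\epsilon$ is almost constant everywhere. The critical value is therefore governed by quantitative unique continuation.

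**The paper makes four contributions**: **(1)** We derive the null limit law of the lower bound under worst-case contamination, for every continuous kernel. **(2)** For the Gaussian kernel we determine the logarithm of the critical value, with its leading constant, in every dimension. This covers both the combinatorial bound and its convex relaxation. **(3)** We show that overstating the contamination changes the rate abruptly once the excess passes $\sqrt n$ points, and we find the new exponent. **(4)** We turn this into a test with finite-sample validity and prove a power guarantee.

**Related work.** The closest precursor is the over-fitting effect of Álvarez-Esteban et al. [2012]. They show that if two univariate samples are trimmed beyond the contamination level, by a margin much larger than $n^{-1/2}$, their Wasserstein distance is $o_P(n^{-1/2})$. They build a bootstrap test on this fact. Our third and fourth contributions develop their idea, with sharp exponents and in any dimension. Our second describes a different effect, which needs no margin and depends on the kernel.

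For kernel statistics, the deviation bounds of Nafshi and Makar [2023] are of order $n^{-1/2}$ at best. Inouzhe [2026] studies the MMD after trimming both samples. He gives a distribution-free threshold of order $n^{-1/2}$ and a split-sample betting test, and notes that the limit law depends on how the two trimmed regions touch. Schrab and Kim [2025] allow arbitrary corruption and add a term of order $\epsilon$ to the permutation quantile of the MMD. To our knowledge, no earlier work determines a critical value below the scale $n^{-1/2}$ for these bounds.

Reweighted random points are known to beat the Monte Carlo rate in kernel quadrature [Bach, 2017; Hayakawa et al., 2022]. In our problem an adversary decides where weight can be moved, and the exact bound allows only weights 0 and 1. For the latter we borrow from Dyer and Frieze [1989] the strategy of rounding a linear program and repairing the error with a random subset sum. Turner et al. [2020] use a related second moment argument to balance random vectors.

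## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $X=\{x_i\}_{i=1}^n$ and $Y=\{y_i\}_{i=1}^n$ be independent i.i.d. samples from distributions $P_X$ and $P_Y$ on $\Omega$. Fix $0<\epsilon<1$ and put $m=\lfloor\epsilon n\rfloor$. Following Nafshi and Makar, we observe
$$X'=X\setminus C^*,\qquad Y'=Y\cup C^*,$$
where $C^*\subset X$ has $m$ elements. It may depend on both samples in any way.

Let $k$ be a continuous positive definite kernel on $\Omega$, with reproducing kernel Hilbert space $\mathcal H$ and unit ball $\mathcal F$. The Gaussian kernel is $\exp(-|x-y|^2/2\sigma^2)$, with $\sigma$ fixed. We allow the analyst to move $r$ more points than were mislabeled.

**Definition 1.** For an integer $0\le r\le n/2$, call $w\in[0,1]^{Y'}$ *feasible* if its entries sum to $m+r$. Put
$$\nu_w(f)=\frac1{n+r}\Big(\sum_{X'}f+\sum_{Y'}wf\Big)-\frac1{n-r}\sum_{Y'}(1-w)f,\qquad L_r=\min_{w}\sup_{f\in\mathcal F}\nu_w(f).$$
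Let $L^\#$ be the same minimum with $r=0$ and $w\in\{0,1\}^{Y'}$. Finally, put
$$W_r=\max_{C^*}L_r,\qquad W^\#=\max_{C^*}L^\#.$$

Thus $L^\#$ is the sharp lower bound on the plug-in MMD of the clean samples, and $L_0\le L^\#$ is its convex relaxation. A threshold for $L^\#$ has level $\alpha$ under every contamination exactly when $W^\#$ exceeds it with probability at most $\alpha$. The critical values we seek are therefore the quantiles of $W^\#$ and $W_r$.

We call a distribution *regular* if it has a density on $\Omega$ bounded between two positive constants. The *regular null* is the case $P_X=P_Y=P$ with $P$ regular.

We write $Pf=\int f\,dP$. The empirical distributions of $X$, $Y$ and the pooled sample are $\hat P_X$, $\hat P_Y$ and $\hat P$. We put $\xi=\hat P_X-\hat P_Y$ and $\delta=r/n$. The polynomials of total degree at most $q$ form $\Pi_q$, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. Constants $c,C>0$ may change from line to line and depend only on quantities held fixed. "With high probability" means with probability tending to one.

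## 3 Theory

We begin by separating the sampling noise from the effect of relabeling.

**Claim 1.** *For every feasible $w$,*
$$(1-\delta^2)\,\nu_w(f)=\xi(f)+\frac2n\Big(\sum_Ywf-\sum_{C^*}(1-w)f\Big)-2\delta\hat Pf.\tag{1}$$
*In particular, if $f\ge0$, then*
$$(1-\delta^2)\,\nu_w(f)\ge\xi(f)-2\epsilon\max_{C^*}f-2\delta\hat Pf.\tag{2}$$

*Proof.* Let $S=\sum_{X'}f+\sum_{Y'}wf$. Then $\sum_{Y'}(1-w)f=2n\hat Pf-S$, so $(1-\delta^2)\nu_w(f)=\frac2n\big(S-(n+r)\hat Pf\big)$. Substitute $S=\sum_Xf+\sum_Ywf-\sum_{C^*}(1-w)f$ and $\sum_Xf=n\hat Pf+\frac n2\xi(f)$. ∎

By (2), when $r=0$ no relabeling can remove a positive fluctuation of a nonnegative function that vanishes on $C^*$. Our first result says that, at the scale $n^{-1/2}$, all other noise can be removed. The proofs of all propositions are in the Appendix.

**The limit law.** Let
$$\mathcal F_\epsilon=\{f\in\mathcal F:\ P(f=\min\nolimits_\Omega f)\ge\epsilon\},$$
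and let $\mathbb G$ be the centered Gaussian process on $\mathcal H$ with covariance $\mathrm{Cov}_P(f,f')$.

**Proposition 1.** *Under the regular null, both $\sqrt n\,W_0$ and $\sqrt n\,W^\#$ converge in distribution to $\sqrt2\sup_{f\in\mathcal F_\epsilon}\mathbb Gf$.*

For Laplace and Matérn kernels the limit is positive almost surely. Indeed, $\mathcal H$ then contains a smooth partition of unity $f_1,\dots,f_J$ whose members each vanish on a set of probability at least $\epsilon$. The variables $\mathbb Gf_j$ sum to zero and are almost surely not all zero, so one of them is positive.

If instead the functions in $\mathcal H$ are real analytic, then $\mathcal F_\epsilon$ contains only constants and the limit is zero. We next find the correct scale for the Gaussian kernel.

**The Gaussian kernel.** The scale depends on how large a polynomial can be when it is bounded on a set of probability $\epsilon$.

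**Definition 2.** Let $R_q(t)=\sup\{\|p\|_\infty:\ p\in\Pi_q,\ P(|p|\le1)\ge t\}$. The *Remez exponent* is
$$g=\sup_{q\ge1}\frac{\log R_q(\epsilon)}q .$$

Affine functions show that $g>0$. Finiteness follows from the Remez inequality of Brudnyi and Ganzburg [1973]. It states that if $K$ is a convex body, $E\subset K$ is measurable and $\theta=\mathrm{vol}(K\setminus E)/\mathrm{vol}(K)<1$, then
$$\sup_K|p|\le T_q\Big(\frac{1+\theta^{1/d}}{1-\theta^{1/d}}\Big)\sup_E|p|\qquad(p\in\Pi_q),\tag{3}$$
where $T_q$ is the Chebyshev polynomial. The following is our main result.

**Proposition 2.** *For the Gaussian kernel, under the regular null,*
$$\frac{\log W^\#}{\log n\,\log\log n}\longrightarrow-\frac1{4g}\quad\text{in probability}.$$
*The same limit holds for $W_r$ along any sequence with $0\le r\le\sqrt n$.*

For every fixed $A>0$, the rule that rejects when $L^\#>n^{-A}$ therefore has vanishing type I error under every contamination. The leading constant does not depend on the bandwidth.

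The constant is explicit when $P$ is uniform on a simplex, which includes the case of an interval:
$$g=\log\frac{1+(1-\epsilon)^{1/(2d)}}{1-(1-\epsilon)^{1/(2d)}}.$$
Here (3) gives the upper bound. It is attained by a Chebyshev polynomial in the distance to a facet, scaled to the slab of probability $\epsilon$ along that facet.

**Overstating the contamination.** Proposition 2 shows that moving up to $\sqrt n$ extra points changes nothing to first order. Larger excesses behave differently. Let $V_r(X,Y)$ be the minimum in Definition 1 restricted to weights with $w=1$ on $C^*$. It is the smallest MMD obtainable by moving weight $r$ from $Y$ to $X$. It does not depend on $C^*$, and $W_r\le V_r$.

**Proposition 3.** *Let $r=\lfloor n^\beta\rfloor$ with $1/2<\beta<1$, and put $\gamma=(2\beta-1)/(2d)$. For the Gaussian kernel, under the regular null,*
$$W_r\le V_r\le\exp(-n^{\gamma-o(1)})$$
*with probability $1-o(1/n)$. If $\Omega$ is a polytope, then $W_r=\exp(-n^{\gamma+o_P(1)})$.*

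## 4 Approach

A test should attain these small critical values without knowledge of $P$. Two facts make this possible: mislabeling leaves the pooled sample unchanged, and $L_r\le V_r(X,Y)$ whatever $C^*$ is.

> **Algorithm 1: a permutation test for the lower bound**
>
> **Input:** $X'$, $Y'$, $m$, an excess $r$, a level $\alpha$, and an integer $B\ge1/\alpha-1$.
>
> 1. Compute $L_r$ from $X'$ and $Y'$.
> 2. For $b=1,\dots,B$, independently split the pooled sample uniformly at random into halves $X^{(b)},Y^{(b)}$, and compute $V^{(b)}=V_r(X^{(b)},Y^{(b)})$.
> 3. Reject if $1+\#\{b:V^{(b)}\ge L_r\}\le\alpha(B+1)$.

The algorithm solves $B+1$ convex quadratic programs.

**Proposition 4.** *(a) If $P_X=P_Y$, Algorithm 1 rejects with probability at most $\alpha$. This holds for every distribution, kernel, sample size and contamination.*

*(b) Use the Gaussian kernel, fix $B$ and $\eta>0$, and take $r$ and $\gamma$ as in Proposition 3. Let $P_X$ and $P_Y$ vary with $n$, with $(P_X+P_Y)/2$ regular with fixed density bounds. Suppose that for each $n$ some $h:\Omega\to[0,1]$ with Lipschitz constant at most $n^{\gamma-\eta}$ satisfies*
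$$P_Xh-P_Yh\ge2\epsilon+\eta.$$
*Then the power tends to one under every contamination.*

The constant $2\epsilon$ is the boundary of identification. Suppose that the total variation distance between $P_X$ and $P_Y$ is at most $2\epsilon$, and let $P$ be their average. Moving mass at most $\epsilon$ turns both $(P_X,P_Y)$ and $(P,P)$ into the pair $(P_X\wedge P,\ 2P-P_X\wedge P)$. A further common transfer brings the mass moved to exactly $\epsilon$.

## 5 An example

We compare the two scales on finely interleaved populations. Let $\Omega=[-1,1]$ and $\epsilon<1/2$. Define $u_j(\cos t)=\operatorname{sign}\sin((j+1)t)$ for $0<t<\pi$, and give $P_X$ and $P_Y$ the densities $(1\pm u_j)/2$. They occupy alternate intervals, separated by $j$ points, and their average is uniform.

The sine series of $u_j(\cos t)$ starts at frequency $j+1$, so $u_j$ is orthogonal to $\Pi_{j-1}$. By Lemma 1(b) below, the Gaussian MMD between the populations is at most $j^{-(1/2-o(1))j}$. The clean empirical MMD, and with it $L^\#$, thus remains $O_P(n^{-1/2})$ for sample sizes up to $j^{(1-o(1))j}$.

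On the other hand, $h(x)=\min\{1,\Lambda\operatorname{dist}(x,\operatorname{supp}P_Y)\}$ has $P_Xh-P_Yh\ge1-j/\Lambda$. Apply Proposition 4 with $\Lambda=Cj$ and $\beta$ close to one. For any fixed $a>2$, Algorithm 1 has power tending to one with $n=\lceil j^{a}\rceil$ samples, using the same kernel and adversarially mislabeled data.

We do not claim that this sample size is minimax. Fine structure can also be detected by tuning the bandwidth or regularizing the statistic [Hagrass et al., 2024]. The example shows that the lower bound already carries this information, at a scale that an $n^{-1/2}$ threshold discards.

## 6 Conclusion

We determined how large the sharp MMD lower bound can be under the null. It has a nondegenerate $n^{-1/2}$ limit exactly when the kernel admits a nonconstant function that attains its minimum on a set of probability at least $\epsilon$. For the Gaussian kernel it is superpolynomially small, at a rate fixed by the Remez exponent.

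These results have limits. They are asymptotic in fixed dimension, and $\log\log n$ grows too slowly for Proposition 2 to serve as a numerical threshold. They concern exact minima, whose computation may need extended precision, and do not cover greedy estimates. Some regularity is also necessary: if $P$ is uniform on two points and $\epsilon<1/2$, then (2) gives a critical value of order $n^{-1/2}$. The rates for distributions with unbounded support remain open.

## A Proof for proposition 1

The ball $\mathcal F$ is compact in the supremum norm, and on $\mathcal F$ uniform convergence implies weak convergence in $\mathcal H$. By the central limit theorem in Hilbert space, $\sqrt n\,\xi$ converges in distribution to $\sqrt2\,\mathbb G$. It is therefore tight in $\mathcal H$, and so asymptotically equicontinuous on $(\mathcal F,\|\cdot\|_\infty)$.

*A dual formula.* Exchange $\min_w$ and $\sup_f$ by the minimax theorem, and use (1) with $r=0$. For fixed $f$, the best $w$ exchanges the largest values of $f$ on $C^*$ for the smallest values on $Y$, for as long as this helps. The worst $C^*$ consists of the $m$ points of $X$ with the smallest values. Hence
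$$W_0=\max_{f\in\mathcal F}\,[\xi(f)-2G_n(f)],\qquad G_n(f)=\frac1n\sum_{i=1}^m\big(f^X_{(m+1-i)}-f^Y_{(i)}\big)_+,$$
where $f^X_{(i)}$ and $f^Y_{(i)}$ are the increasing order statistics of $f$ on the two samples.

Let $Q_f$ be the quantile function of $f$ under $P$. For each $f$, almost surely,
$$G_n(f)\to G(f)=\int_0^\epsilon\big(Q_f(\epsilon-t)-Q_f(t)\big)_+dt.$$
Both functionals are 2-Lipschitz in the supremum norm, so the convergence is uniform on $\mathcal F$. We have $G(f)=0$ exactly when $Q_f$ is constant on $(0,\epsilon)$. Since $P$ has full support, this means $f\in\mathcal F_\epsilon$.

*Upper bound.* A maximizer $f_n$ satisfies $2G_n(f_n)\le\xi(f_n)=o_P(1)$. By compactness, its distance to $\mathcal F_\epsilon$ tends to zero in probability. Equicontinuity gives $\sqrt n\,W_0\le\sup_{\mathcal F_\epsilon}\sqrt n\,\xi+o_P(1)$.

*Lower bound.* Fix $f\in\mathcal F_\epsilon$. Only $O_P(\sqrt n)$ of the values $f^X_{(1)},\dots,f^X_{(m)}$ exceed $\min f$. Since $\Omega$ is connected, $P(f<\min f+t)>\epsilon$ for every $t>0$, so $f^X_{(m)}\to\min f$. Thus $\sqrt n\,G_n(f)=o_P(1)$. Applying this to finite nets of $\mathcal F_\epsilon$ and using equicontinuity gives the matching inequality. This proves the result for $W_0$.

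*Rounding.* Fix $\eta>0$, and partition $\Omega$ into finitely many cells whose images under $x\mapsto k(x,\cdot)$ have diameter at most $\eta$. Start from any feasible $w$. While a cell contains two fractional weights, transfer a random mean-zero amount between them so that one becomes 0 or 1 and both stay in $[0,1]$.

There are at most $2n$ steps. Each changes $\sum_{y\in Y'}w(y)k(y,\cdot)$ by a martingale increment of norm at most $\eta$, so some outcome has total change at most $\eta\sqrt{2n}$. At most one fractional weight per cell remains, and we round these while preserving their sum. Hence
$$0\le W^\#-W_0\le 2\eta\sqrt{2/n}+O_\eta(1/n).$$
Since $\eta$ is arbitrary, $W^\#$ has the same limit. ∎

## B Proof for proposition 2

We first prove five lemmas. From here on the kernel is Gaussian, and $\omega(x)=\exp(-|x|^2/2\sigma^2)$, so that $c\le\omega\le1$ on $\Omega$.

**Lemma 1.** *Let $q\ge2$ and $p\in\Pi_q$.*

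*(a) We have $|p|\ge\|p\|_\infty/2$ on some ball of radius $cq^{-2}$ contained in $\Omega$. Hence $\|p\|_\infty^2\le Cq^{2d}Pp^2$. There is also a set of at most $Cq^{2d}$ points of $\Omega$, independent of $p$, on which $\max|p|\ge\|p\|_\infty/2$.*

*(b) Every $f\in\mathcal F$ is within $\tau_q:=C^qq^{-q/2}$ of $\Pi_q$ in the supremum norm.*

*(c) We have $\|p\omega\|_{\mathcal H}\le C^qq^{q/2}\|p\|_\infty$.*

*Proof.* (a) The Markov inequality for convex bodies states that $\|\nabla p\|_\infty\le Cq^2\|p\|_\infty$ [Wilhelmsen, 1974]. To get the ball, shrink a fixed ball in $\Omega$ by the factor $cq^{-2}$ toward a maximizer of $|p|$. For the last statement, take a $cq^{-2}$-net.

(b) By the reproducing property, the $j$th derivative of $f$ along a unit vector is at most $\sigma^{-j}\sqrt{(2j-1)!!}\le\sigma^{-j}\sqrt{2^jj!}$ in absolute value. Apply Taylor's theorem with $j=q+1$.

(c) The functions $\omega(x)x^a/(\sigma^{|a|}\sqrt{a!})$, indexed by multi-indices $a$, form an orthonormal basis of $\mathcal H$ [Steinwart et al., 2006]. Expanding $p$ in products of Chebyshev polynomials on a cube inside $\Omega$ shows that its monomial coefficients are at most $C^q\|p\|_\infty$. Finally, $a!\le q^q$ when $|a|\le q$. ∎

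**Lemma 2.** *If $0\le s_q=o(q^{-d})$, then $R_q(\epsilon-s_q)\le e^{(g+o(1))q}$.*

*Proof.* Let $p\in\Pi_q$ and $E=\{x\in\Omega:|p(x)|\le1\}$, with $P(E)\ge\epsilon-s_q$. We may assume $P(E)<\epsilon$, since otherwise $\|p\|_\infty\le e^{gq}$. Then both $E$ and $\Omega\setminus E$ have volume at least $c$. Fix a small $\theta>0$.

Every line meets $E$ in at most $q$ intervals, so $\mathrm{vol}\{x\in E:x+v\notin E\}\le Cq|v|$. Average over $v$ in the ball of radius $\rho=c\theta/q$. This gives a point $x\in E$ such that at most a fraction $\theta/2$ of the ball $B(x,\rho)$ lies outside $E$.

Let $K_t=B(x,t)\cap\Omega$. Then $K_\rho$ has at least half the volume of $B(x,\rho)$. The ratio $\mathrm{vol}(K_t\setminus E)/\mathrm{vol}(K_t)$ is continuous in $t$, is at most $\theta$ at $t=\rho$, and exceeds $\theta$ for large $t$. Choose $t\ge\rho$ at which it equals $\theta$.

By (3), $|p|\le e^{b(\theta)q}$ on $E\cup K_t$, where $b(\theta)\to0$ as $\theta\to0$. For large $q$,
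$$P(E\cup K_t)\ge\epsilon-s_q+c_\theta q^{-d}\ge\epsilon.$$
So $\|p\|_\infty\le e^{(g+b(\theta))q}$. Let $\theta\to0$. ∎

Let $\psi:\Omega\to\mathbb R^D$ list an $L^2(P)$-orthonormal basis of $\{p\in\Pi_q:Pp=0\}$. Then $D\le Cq^d$, and Lemma 1(a) gives $|\psi|\le Cq^d$.

**Lemma 3.** *Fix $0<a<1/2$ and let $q=\lfloor(a/g)\log n\rfloor$. With high probability, the following holds for all $A\subset X$ and $B\subset Y$ with $\#A\ge m-\sqrt n$ and $\#B\ge n-\sqrt n$. The set*
$$\Big\{\frac1n\Big(\sum_Au\psi-\sum_Bv\psi\Big):\ u\in[0,1]^A,\ v\in[0,1]^B,\ \sum u=\sum v\Big\}$$
*contains the ball of radius $n^{-a-o(1)}$ about the origin.*

*Proof.* Put $s=q^{-d-1}$. The sets $\{p\le t\}$ with $p\in\Pi_q$ form a class of VC dimension at most $D+1$. Both $D$ and $1/s$ are polylogarithmic in $n$. So, with high probability, the frequencies of all these sets in each sample are within $s/2$ of their probabilities.

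Take a unit vector $\theta$ and let $p=\langle\theta,\psi\rangle$. Its distribution is atomless with variance one. Let $t_1<t_2$ be its quantiles at levels $2s$ and $\epsilon-2s$. By Lemma 2,
$$1\le\Big\|p-\frac{t_1+t_2}2\Big\|_\infty\le\frac{t_2-t_1}2\,R_q(\epsilon-4s)\le(t_2-t_1)\,n^{a+o(1)}.$$

At most $(\epsilon-3s/2)n$ points of $X$ have $p\le t_2$, so at least $\lceil sn\rceil$ points of $A$ have $p>t_2$. Similarly, at least $\lceil sn\rceil$ points of $B$ have $p\le t_1$. Give weight one to exactly that many points of each kind, and weight zero to the rest.

The support function of the set in direction $\theta$ is thus at least $s(t_2-t_1)\ge n^{-a-o(1)}$, uniformly in $\theta$. The set is compact and convex, so it contains the ball. ∎

**Lemma 4.** *Let $M=q^{15d+21}$ and $z_i=\psi(y_{2i})-\psi(y_{2i-1})$ for $i\le M$, where the $y_i$ are i.i.d. from $P$. With probability tending to one as $q\to\infty$, every $u\in\mathbb R^D$ with $|u|\le U:=q^{2d+1}$ is within $e^{-q^2}$ of a subset sum of the $z_i$.*

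*Proof. Step 1: the characteristic function.* For $\theta\in\mathbb R^D$ and $p=\langle\theta,\psi\rangle$, let $\chi(\theta)=\mathbb Ee^{i\langle\theta,z_1\rangle}=|Pe^{ip}|^2\ge0$. We claim that
$$1-|\theta|^2\le\chi(\theta)\le1-\lambda\min(1,|\theta|^2),\qquad\lambda=cq^{-2d-4}.\tag{4}$$
The first inequality follows from $\mathbb E\langle\theta,z_1\rangle^2=2|\theta|^2$.

For the second, take $\theta\ne0$ and let $\Gamma=\|\nabla p\|_\infty\ge c|\theta|$. Choose a unit vector $v$ with $\|\partial_vp\|_\infty=\Gamma$. By Lemma 1(a), $\Gamma/2\le|\partial_vp|\le\Gamma$ on a cube in $\Omega$ of side $\ell=cq^{-2}$ with an edge parallel to $v$.

On any interval $I$ we have $\int_I(1-\cos)\ge c|I|\min(1,|I|^2)$. Changing variables along each segment of the cube parallel to $v$ gives
$$P\big(1-\cos(p-t)\big)\ge c\ell^d\min(1,\Gamma^2\ell^2)\quad\text{for all }t\in\mathbb R.$$
Averaging over $t=p(y_1)$ proves (4).

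*Step 2: a smoothed first moment.* Put $\rho=e^{-2q^2}$ and $\varphi(x)=e^{-|x|^2/2\rho^2}$, and let $\Theta\sim N(0,\rho^{-2}I_D)$. Define
$$a_j(u)=\mathbb E\varphi(z_1+\dots+z_j-u)=\mathbb E\big[\chi(\Theta)^j\cos\langle\Theta,u\rangle\big].$$
Since $\chi\ge0$, we have $a_j(u)\le a_j:=a_j(0)$ for every $u$. Take $s=q^{7d+9}$. By (4),
$$a_s\ge\tfrac12\Pr\big(|\Theta|^2\le1/(2s)\big)\ge\exp(-Cq^{d+2}).$$
Now fix $|u|\le U$ and split the expectation at $|\Theta|^2=1/(2U^2)$. This gives
$$a_s-a_s(u)\le\tfrac14a_s+2e^{-s\lambda/(2U^2)}\le\tfrac14a_s+2e^{-cq^{d+3}}.$$
So $a_s(u)\ge a_s/2$ for large $q$. Jensen's inequality also gives $a_{s-j}\le a_s^{1-j/s}\le2^ja_s$ for $0\le j\le s$ and large $q$.

*Step 3: the second moment.* Arrange $s^2$ of the $z_i$ in $s$ rows of length $s$. For each choice $\pi$ of one vector per row, let $S_\pi$ be their sum. Put $Z=\sum_\pi\varphi(S_\pi-u)$, so that $\mathbb EZ=s^sa_s(u)$.

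If $\pi$ and $\pi'$ agree in exactly $j$ rows, conditioning on the vectors chosen by $\pi$ gives
$$\mathbb E\big[\varphi(S_\pi-u)\varphi(S_{\pi'}-u)\big]\le a_s(u)\,a_{s-j}.$$
Therefore
$$\mathbb EZ^2\le s^{2s}a_s(u)\,a_s\sum_{j=0}^s\binom sj\Big(\frac2s\Big)^j\le2e^2(\mathbb EZ)^2.$$
By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/(8e^2)$. In that case some $\pi$ has $\varphi(S_\pi-u)\ge a_s/4$, and hence $|S_\pi-u|\le e^{-q^2}/2$.

*Step 4: all targets.* The $M$ vectors form $q^{d+3}$ independent arrays. A fixed target fails in all of them with probability at most $\exp(-cq^{d+3})$. The ball of radius $U$ has an $e^{-q^2}/2$-net with at most $\exp(Cq^{d+2})$ points. A union bound completes the proof. ∎

**Lemma 5.** *Fix an integer $J$ and a set $E$ with $P(E)>\epsilon$. Let $f_1,\dots,f_J\ge0$ be deterministic functions, depending on $n$, such that*
$$Pf_j^2=1,\qquad Pf_j\to0,\qquad Pf_if_j\to0\ \ (i\ne j),\qquad\|f_j\|_\infty=o(\sqrt n),$$
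*and $\sup_Ef_j+\delta Pf_j=o(n^{-1/2})$. Then, with probability at least $1-0.8^J-o(1)$, there are $C^*$ and $j$ such that $\nu_w(f_j)\ge\frac12n^{-1/2}$ for every feasible $w$.*

*Proof.* By the Lindeberg theorem, $(\sqrt n\,\xi(f_j))_{j\le J}$ converges in distribution to $N(0,2I_J)$. So some coordinate is at least one with probability at least $1-0.8^J-o(1)$. With high probability $E$ contains $m$ points of $X$, which we take as $C^*$. Markov's inequality gives $\delta\hat Pf_j=o_P(n^{-1/2})$. Now apply (2). ∎

We can now prove the proposition.

**Upper bound for $W_r$.** Take $a$ and $q$ as in Lemma 3. Work on the event of that lemma and on the event $|\xi(\psi)|\le n^{-1/2+o(1)}$. The latter has high probability because $\mathbb E|\xi(\psi)|^2=2D/n$. Neither event depends on $C^*$.

Given $C^*$, set $w=1$ on any $r$ points of $Y$. Let $B$ be the rest of $Y$, let $A=C^*$, and write $u=1-w$ on $A$ and $v=w$ on $B$. Feasibility means $\sum u=\sum v$. By (1),
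$$(1-\delta^2)\,\nu_w(\psi)=\zeta-\frac2n\Big(\sum_Au\psi-\sum_Bv\psi\Big),\tag{5}$$
where $\zeta$ does not depend on $(u,v)$ and $|\zeta|\le|\xi(\psi)|+Cq^dr/n\le n^{-1/2+o(1)}$.

Since $a<1/2$, Lemma 3 supplies a feasible $w$ with $\nu_w(\psi)=0$. The signed measure $\nu_w$ is a difference of probability measures, so it annihilates constants too, and hence all of $\Pi_q$. Lemma 1(b) gives
$$W_r\le2\tau_q=\exp\Big(-\frac{a+o(1)}{2g}\log n\,\log\log n\Big).$$
Let $a\uparrow1/2$.

**Upper bound for $W^\#$.** Work also on the event of Lemma 4 for the first $2M$ points of $Y$. Note that $2M\le\sqrt n$ for large $n$. Given $C^*$, set $w(y_{2i-1})=1$ and $w(y_{2i})=0$ for $i\le M$, and set $w=0$ on any $M$ points of $C^*$. Let $A$ and $B$ be the remaining points of $C^*$ and $Y$. Feasibility again means $\sum u=\sum v$, and (5) holds with $\delta=0$ and $|\zeta|\le n^{-1/2+o(1)}$.

The feasible completions with $\nu_w(\psi)=0$ thus form a nonempty polytope, cut from a cube by $D+1$ equations. A vertex has at most $D+1$ fractional coordinates. Round them to 0 or 1 while preserving the sum of the weights. The result satisfies $|\frac n2\nu_w(\psi)|\le Cq^{2d}\le U$.

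Exchanging the weights of the $i$th reserved pair adds $z_i$ to $\frac n2\nu_w(\psi)$. By Lemma 4, some set of exchanges gives a feasible binary $w$ with $|\nu_w(\psi)|\le e^{-q^2}$.

For $f\in\mathcal F$, the approximating polynomial $p$ of Lemma 1(b) has $\|p\|_\infty\le2$ for large $q$. So $p-Pp=\langle\theta,\psi\rangle$ with $|\theta|\le2$. It follows that $W^\#\le2\tau_q+2e^{-q^2}$, which has the same logarithmic order as before.

**Lower bound.** Since $W^\#\ge W_0$, it suffices to treat $W_r$. Fix $J$ and $0<\eta<g/3$.

By Definition 2 there are $q_0$ and $p\in\Pi_{q_0}$ with $\|p\|_\infty>e^{(g-\eta)q_0}$ such that $E=\{|p|\le1\}$ has $P(E)\ge\epsilon$. Because $\Omega$ is connected, dividing $p$ by a constant slightly above one makes $P(E)>\epsilon$ and preserves the norm inequality.

Put $z=p^2/\|p\|_\infty^2$. For a large fixed integer $N$ and $1\le j\le J$, define
$$h_j=\frac{z^N(1-z)^j}{b_j},\qquad b_j=\max_{0\le t\le1}t^N(1-t)^j\ge\tfrac14N^{-J}.$$
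The maximum defining $b_j$ is attained only at $t=N/(N+j)$, which lies in the range of $z$ when $N$ is large. Each $h_j$ has degree at most $Q=2q_0(N+J)$. For $N$ large enough,
$$h_j\ge0,\qquad\max_\Omega h_j=1,\qquad P(h_j=1)=0,\qquad\max_\Omega h_ih_j<1\ \ (i\ne j),$$
and
$$\sup_Eh_j\le4N^Je^{-2Nq_0(g-\eta)}\le e^{-(g-3\eta)Q}.$$

Now set
$$s=\Big\lceil\frac{(1/2+\eta)\log n}{(g-3\eta)Q}\Big\rceil,\qquad f_j=\frac{h_j^s\,\omega}{\|h_j^s\,\omega\|_{L^2(P)}}.$$
By continuity and full support, the denominator is $e^{-o(s)}=n^{-o(1)}$. Hence $\|f_j\|_\infty=n^{o(1)}$, $Pf_if_j\to0$ for $i\ne j$, and $\sup_Ef_j\le n^{-1/2-\eta+o(1)}$. For any $0<t<1$, the Cauchy–Schwarz inequality gives
$$Pf_j\le t^se^{o(s)}+P(h_j>t)^{1/2},$$
so $Pf_j\to0$. As $\delta\le n^{-1/2}$, Lemma 5 applies.

With probability at least $1-0.8^J-o(1)$, Lemma 1(c) at degree $sQ$ now gives
$$W_r\ge\frac{n^{-1/2}}{2\max_j\|f_j\|_{\mathcal H}}\ge\exp\Big(-\frac{1/2+\eta+o(1)}{2(g-3\eta)}\log n\,\log\log n\Big).$$
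Since $J$ and $\eta$ are arbitrary, the proposition follows. ∎

## C Proof for proposition 3

**Upper bound.** Take $q=\lfloor(n\delta^2/\log^2n)^{1/(2d)}\rfloor=n^{\gamma-o(1)}$. Let $K(x,y)=1+\langle\psi(x),\psi(y)\rangle$, the reproducing kernel of $\Pi_q$ in $L^2(P)$. With $N=Cq^{2d}$, we have $|K|\le N$ and $PK(x,\cdot)^2=K(x,x)\le N$.

For independent random signs $e_i$, put $H=\frac1n\sum_ie_iK(y_i,\cdot)\in\Pi_q$. For every $p\in\Pi_q$,
$$\Big|\frac1n\sum_ie_ip(y_i)\Big|=|P(pH)|\le\|H\|_\infty\,P|p|.$$
Let $t=\lceil\log n\rceil$. For each $x$, Bernstein's inequality bounds the $L^t$ norm of the random variable $H(x)$ by
$$C\big(\sqrt{Nt/n}+Nt/n\big)\le C\delta/\sqrt{\log n}.$$
The same bound holds for $\|H\|_\infty$, because the set in Lemma 1(a) has at most $Cn$ points and $(Cn)^{1/t}$ is bounded.

By symmetrization and the contraction inequality [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12], the variable
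$$\Delta=\sup_{p\in\Pi_q,\ P|p|\le1}\max\Big\{|\xi(p)|,\ \big|\hat P_Y|p|-P|p|\big|\Big\}$$
also has $L^t$ norm at most $C\delta/\sqrt{\log n}$. Hence $\Pr(\Delta>\delta)\le(C/\sqrt{\log n})^t=o(1/n)$.

When $\Delta\le\delta$, every $p\in\Pi_q$ satisfies
$$\frac{1-\delta}{2\delta}|\xi(p)|\le(1-\delta)P|p|\le\hat P_Y|p|.$$
By the Hahn–Banach theorem there is $h\in[-1,1]^Y$ with $\hat P_Y(hp)=\frac{1-\delta}{2\delta}\xi(p)$ for all $p\in\Pi_q$. Taking $p=1$ shows that $\hat P_Yh=0$.

The weights $w=\delta(1-h)$ on $Y$ and $w=1$ on $C^*$ are therefore feasible. Using $\hat P=\hat P_Y+\xi/2$ in (1), we get
$$(1-\delta^2)\,\nu_w(p)=(1-\delta)\xi(p)-2\delta\hat P_Y(hp)=0.$$
Lemma 1(b) gives $V_r\le2\tau_q=\exp(-n^{\gamma-o(1)})$. These estimates depend on $P$ only through its density bounds.

**Lower bound for polytopes.** Choose an affine function $\ell:\Omega\to[0,1]$ that vanishes only at one vertex. Then $P(\ell\le t)\asymp t^d$ for $0<t\le1$, so $P(1-\ell)^s\asymp s^{-d}$ for $s\ge1$. Choose $t_0>0$ such that $E=\{\ell\ge t_0\}$ has $P(E)>\epsilon$.

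Fix $J$ and $\eta>0$. Since $\beta<1$, we can choose
$$2\gamma<a_1<\dots<a_J<\min(1/d,\ 2\gamma+\eta).$$
Let $s_j=\lceil n^{a_j}\rceil$, and let $f_j$ be $(1-\ell)^{s_j}\omega$ normalized in $L^2(P)$. Then
$$\|f_j\|_\infty\le Cs_j^{d/2}=o(\sqrt n),\qquad Pf_j\le Cs_j^{-d/2},\qquad Pf_if_j\le C(s_i/s_j)^{d/2}\quad(i<j).$$
Since $a_jd/2>\beta-1/2$, we have $\delta Pf_j=o(n^{-1/2})$. On $E$, each $f_j$ is smaller than every power of $n$. So Lemma 5 applies.

The monomial $x^s$ is within $2e^{-q^2/(2s)}$ of a polynomial of degree $q$, uniformly on $[-1,1]$ [Sachdeva and Vishnoi, 2014, Theorem 3.3]. Take $q=\lceil\sqrt{s_J}\log n\rceil$. Each $f_j$ is then within $1/n$ of $p_j\omega$ for some $p_j\in\Pi_q$ with $\|p_j\|_\infty\le n$.

By Lemmas 5 and 1(c), with probability at least $1-0.8^J-o(1)$,
$$W_r\ge\exp(-Cq\log q)\ge\exp(-n^{\gamma+\eta}).$$
Since $J$ and $\eta$ are arbitrary, the proof is complete. ∎

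## D Proof for proposition 4

(a) Under the null, the true split of the pooled sample is exchangeable with the $B$ random splits. So $V_r(X,Y),V^{(1)},\dots,V^{(B)}$ are exchangeable, and step 3 would have level $\alpha$ if it used $V_r(X,Y)$ in place of $L_r$. Since $L_r\le V_r(X,Y)$ for every $C^*$, using $L_r$ can only remove rejections.

(b) We may assume $\eta<\gamma$. We first bound the resampled statistics. Draw $2n$ points independently, using a fair coin each time to choose between $P_X$ and $P_Y$. Conditionally on exactly $n$ heads, the result is distributed as a uniformly random ordering of the pooled sample. This event has probability at least $1/(2\sqrt n)$. Applying Proposition 3 to $(P_X+P_Y)/2$ therefore gives
$$\max_bV^{(b)}\le\exp(-n^{\gamma-o(1)})$$
with probability $1-o(n^{-1/2})$.

We next bound the observed statistic. Since $0\le h\le1$, we have $\xi(h)\ge2\epsilon+\eta-o_P(1)$. By (2), with high probability $\nu_w(h)\ge\eta/2$ for every $C^*$ and every feasible $w$.

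Extend $h/\omega$ to a cube containing $\Omega$, with Lipschitz constant at most $Cn^{\gamma-\eta}$. Jackson's theorem gives a polynomial $p$ of degree at most $Cn^{\gamma-\eta}$ with $\|p\omega-h\|_\infty\le\eta/8$. Then $\nu_w(p\omega)\ge\eta/4$, and Lemma 1(c) gives
$$L_r\ge\exp(-Cn^{\gamma-\eta}\log n).$$
With high probability this exceeds every $V^{(b)}$. The test then rejects, because $\alpha(B+1)\ge1$. ∎
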